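\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage{a4wide}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}{\noindent{\bf Proof.}}
  {\hfill\rule{0.5em}{1.2ex}\par\medskip}
\newcommand{\R}{{\mathbb{R}}}
\newcommand{\cO}{{\mathcal{O}}}
\newcommand{\ind}{{\mathbf{1}}}
\numberwithin{equation}{section}

\begin{document}

\title{Optimal interior regularity for state-based parabolic \\
distributed optimal control problems \\ with state constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  We study the distributed control of the heat equation in two and three
  space dimensions, with constant bounds on the state, and with costs given
  by the anisotropic Sobolev norm of the state which is induced by the
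  modified Hilbert transformation. The optimality system is an obstacle
  problem for $(-\partial_t^2)^{1/2}-\Delta_x$. For each of these two
  operators alone, solutions have a H\"older continuous gradient. We show
  that this fails for their sum, and we determine what holds instead.
  For a bounded target, and near any interior point around which the target
  is $C^2$, the state has bounded second derivatives in space, and its time
  derivative has the modulus of continuity
  $|\log\tau|^{1/2}\exp(-|\log\tau|^{1/2})$ in two, and $|\log\tau|^{-2}$ in
  three dimensions. The control vanishes on the active set, and off this set
  it has the modulus $|\log\tau|\exp(-|\log\tau|^{1/2})$ and
  $|\log\tau|^{-1}$, respectively. All four moduli are attained, up to
  constant factors, on a ball with a suitable multiple of the first
  eigenfunction as target. Moreover, the free boundary is a Lipschitz surface
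  in space-time near those of the above points where the control jumps and
  the active set has positive upper density in space.
\end{abstract}

\section{Introduction}
Pointwise bounds on the temperature are part of many optimal control problems
for the heat equation. When the costs of the control are measured in $L^2$,
the related Lagrange multiplier is in general only a measure \cite{Casas},
and the regularity of the optimal solution is a delicate matter, see, e.g.,
\cite{ChristofVexler}. In the state-based approach one eliminates the
control, and expresses its costs by a norm of the state. State constraints
then lead to a variational inequality of the first kind \cite{LLSY}. For the
Poisson equation with energy regularization this is the classical obstacle
problem \cite{GLS}, whose regularity theory is well developed.
For the heat equation in $Q=\Omega\times(0,T)$, L\"oscher, Reichelt and
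Steinbach \cite{LRS} proposed to use the norm
\[
  \langle Du,u\rangle_Q =
  \langle \partial_t u,{\mathcal{H}}_T u\rangle_Q
  + \|\nabla_x u\|^2_{L^2(Q)}
\]
in $H^{1,1/2}_{0;0,}(Q)$, where ${\mathcal{H}}_T$ is the modified Hilbert
transformation of \cite{SteinbachZank}. They obtained a solver of almost
linear complexity for the unconstrained problem, and they treated state
constraints by a semi-smooth Newton method, see also \cite{LRS2}. Since the
control is recovered by differentiating the state, the regularity of the
constrained state decides whether this approach yields bounded controls. It
also decides which resolution in time is needed. To our knowledge, this
regularity has not been determined.

The operator $D=(-\partial_t^2)^{1/2}-\Delta_x$ is local and of second order
in space, but non-local and of first order in time. For smooth data,
solutions of the obstacle problem are $C^{1,1}$ in the case of the Laplacian
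\cite{Frehse}, and $C^{1,1/2}$ in the case of its square root \cite{AC,CSS}.
H\"older estimates for the gradient are also known for large classes of
integro-differential operators of a single order, see \cite{CRS,FRS,RW}. These
results do not cover $D$, which has different orders in different directions,
and whose kernel is supported on a line. Still, one may expect the solution
to be $C^{1,1/2}$ in time. It turns out that in general it is not
$C^{1,\alpha}$ for any $\alpha>0$.

The main result of this paper is the optimal interior regularity of the state
and of the control for $\Omega\subset\R^n$, $n=2,3$. We assume constant bounds
and a bounded target, and we work in an open set where the target belongs to
$W^{2,p}$, $p>n+2$. Elsewhere the target may be discontinuous. Locally in this
set, the state $u_\varrho$ has bounded second derivatives in space. The
control $z_\varrho$ is zero on the active set, and it coincides with a
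continuous function on the inactive set. With $\ell=\log(1/\tau)$, where
$\tau$ is the distance in time or the squared distance in space, the moduli of
continuity are
\[
  \begin{array}{l|cc}
    & n=2 & n=3 \\ \hline \rule{0pt}{3ex}
    \partial_t u_\varrho & \sqrt{\ell}\,e^{-\sqrt{\ell}} & \ell^{-2} \\[1mm]
    z_\varrho \mbox{ on the inactive set} & \ell\,e^{-\sqrt{\ell}} & \ell^{-1}
  \end{array}
\]
None of them can be improved. They are attained when $\Omega$ is a ball and
the target is a multiple of the first eigenfunction of $D$ for which the
unconstrained state slightly exceeds the bound. The singularity appears at the
moment when the constraint becomes active. In this example, no approximation
by piecewise polynomials of fixed degree on uniform meshes in time satisfies
a maximum norm error estimate of order $h_t^{1+\alpha}$, $\alpha>0$.

The closest earlier results concern a different equation, the one-phase Stefan
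problem. Caffarelli and Friedman \cite{CF} proved logarithmic moduli of
continuity for the temperature. Vanishing rates for melting balls were found
by Herrero and Vel\'azquez \cite{HV}, see also \cite{HR}, and \cite{FRT} for
solutions without symmetry. These rates have the same form as those we find
for the active set, with a different exponent for $n=2$. From this theory we
take the idea that the time derivative is a subsolution which is small on a
thin set next to any contact point. For semiconvexity estimates for
non-local operators we refer to \cite{RTW}, and our treatment of regular free
boundary points follows Caffarelli \cite{Caf77,Caf98}. The sharp upper bounds
come from a barrier for $D$ which, as in Lebesgue's spine, is the potential of
a mass on a cusp. The matching lower bounds come from an integral identity for
the radius of the active set.

The paper is structured in the following way. In Section \ref{Section:Problem}
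we state the control problem, and reduce it to a local obstacle problem. In
Section \ref{Section:Aniso} we prove bounds for second derivatives, and collect
properties of the fundamental solution. The regularity results are given in
Section \ref{Section:Regularity}, see Theorems \ref{Thm local},
\ref{Thm control} and \ref{Thm free boundary}. In Section
\ref{Section:Example} we prove that the moduli of continuity are optimal, see
Theorem \ref{Thm example}, and we draw a conclusion for space-time finite
elements.

\section{A parabolic optimal control problem with state constraints}
\label{Section:Problem}
Let $\Omega\subset\R^n$, $n=2,3$, be a bounded Lipschitz domain, and
$Q=\Omega\times(0,T)$. With $\nu_j=(\frac{\pi}{2}+j\pi)/T$ we expand
$u=\sum_{j\ge0}u_j(x)\sin\nu_jt$, and we set
${\mathcal{H}}_Tu=\sum_{j\ge0}u_j(x)\cos\nu_jt$. The space
$H^{1,1/2}_{0;0,}(Q)$ consists of all $u\in L^2(0,T;H^1_0(\Omega))$ for which
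\[
  \langle Du,u\rangle_Q = \frac{T}{2}\sum_{j=0}^\infty
  \Big[\nu_j\|u_j\|^2_{L^2(\Omega)}+\|\nabla_xu_j\|^2_{L^2(\Omega)}\Big]
\]
is finite. Let $\overline{u}\in L^\infty(Q)$, $\varrho>0$, and constants
$u_-<u_+$ with $u_-\le0\le u_+$ be given. As in \cite{LRS,LRS2}, the optimal
state $u_\varrho$ is the unique minimizer of
\begin{equation}\label{functional}
  \frac12\,\|u-\overline{u}\|^2_{L^2(Q)}
  +\frac12\,\varrho\,\langle Du,u\rangle_Q, \qquad
  u\in H^{1,1/2}_{0;0,}(Q),\quad u_-\le u\le u_+,
\end{equation}
and the optimal control is
$z_\varrho=\partial_tu_\varrho-\Delta_xu_\varrho$. The active set is
${\mathcal{A}}=\{u_\varrho=u_-\}\cup\{u_\varrho=u_+\}$, and we write
$\sigma=1/\varrho$. By $c$ we denote generic positive constants.
$A\lesssim B$ means $A\le cB$, and $A\simeq B$ means $A\lesssim B\lesssim A$.

We have $D=\Lambda-\Delta_x$, where $\Lambda$ multiplies $u_j$ by $\nu_j$.
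That is, $\Lambda$ is the square root of $-\partial_t^2$ with a Dirichlet
condition at $t=0$ and a Neumann condition at $t=T$. By subordination,
$e^{-s\Lambda}$ is an average of the related heat semigroup. Hence
$e^{-sD}=e^{-s\Lambda}e^{s\Delta_x}$ preserves positivity, and is a
contraction in $L^\infty(Q)$. We extend functions on $Q$ to $\Omega\times\R$
by their sine series, i.e., oddly at $t=0$ and evenly at $t=T$. Then, in the
sense of distributions,
\begin{equation}\label{Lambda}
  \Lambda u=-\frac1\pi\int_0^\infty\frac{\delta_\theta u}{\theta^2}\,d\theta,
  \qquad
  \delta_\theta u(x,t):=u(x,t+\theta)-2u(x,t)+u(x,t-\theta),
\end{equation}
since $\int_0^\infty(2-2\cos\nu\theta)\theta^{-2}d\theta=\pi|\nu|$.

Formula \eqref{Lambda} also defines $D$ on $\R^{n+1}$. There we write
$X=(x,t)$ and $d(X)=\max\{|x|^2,|t|\}$, and we note that $d^{1/2}$ satisfies
the triangle inequality. Let $W^{2,1}_q$ be the space of all $\phi$ with
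$\phi,\partial_t\phi,\nabla_x^2\phi\in L^q(\R^{n+1})$. We will use the
following standard facts, for $1<q<\infty$.
\begin{itemize}
\item[(i)] The operator $(D+1)^{-1}$ has a positive integrable kernel. By the
  Marcinkiewicz multiplier theorem \cite[Chapter IV]{Stein}, it is an
  isomorphism from $L^q(\R^{n+1})$ onto $W^{2,1}_q$.
\item[(ii)] For $\phi\in W^{2,1}_q$, both $\phi$ and $\nabla_x\phi$ belong to
  $L^{q_1}$ if $0\le\frac1q-\frac1{q_1}<\frac1{n+2}$. For $q>n+2$ they are
  H\"older continuous with respect to $d$, with exponent
  $\frac12(1-\frac{n+2}{q})$. See \cite[Chapter II]{LSU}.
\item[(iii)] For $\zeta\in C_0^\infty(\R^{n+1})$ the commutator
  $[\Lambda,\zeta]$ acts in time, with the kernel
  $(\zeta(x,t)-\zeta(x,\theta))/(\pi(t-\theta)^2)$. It is bounded in $L^q$
  \cite{Calderon}. It is also bounded in $Z^s:=L^2(\R^n;H^s(\R))$, $s\in\R$,
  as one sees from its kernel $(|\nu|-|\nu'|)\widehat\zeta(x,\nu-\nu')$ in
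  Fourier variables.
\end{itemize}
For such $\zeta$ we have
\begin{equation}\label{cutoff}
  (D+1)(\zeta\phi)=\zeta D\phi+[\Lambda,\zeta]\phi
  -2\,\mbox{div}_x(\phi\nabla_x\zeta)+(\zeta+\Delta_x\zeta)\phi .
\end{equation}
If $\chi\in C_0^\infty(\R^{n+1})$, $0\le\chi\le1$, is equal to one near the
closure of an open set, then in this set
\begin{equation}\label{far field}
  D(\chi\phi)=D\phi+E_\chi\phi,\qquad
  E_\chi\phi(x,t):=\frac1\pi\int_\R
  \frac{((1-\chi)\phi)(x,\theta)}{(t-\theta)^2}\,d\theta .
\end{equation}
In this integral $|t-\theta|$ is bounded from below. So $E_\chi\phi$ is smooth
in time, while in space it is only as regular as $\phi$.

\begin{lemma}\label{Lemma multiplier}
  There exists $\lambda\in L^\infty(Q)$ such that
  \begin{equation}\label{optimality system}
    Du_\varrho+\lambda=\sigma(\overline{u}-u_\varrho),\qquad
    \lambda\ge0 \mbox{ on } \{u_\varrho>u_-\},\qquad
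    \lambda\le0 \mbox{ on } \{u_\varrho<u_+\}.
  \end{equation}
  With $M=\|\overline{u}\|_{L^\infty(Q)}$ we have $|u_\varrho|\le M$, and
  $\|\zeta u_\varrho\|_{W^{2,1}_p}\lesssim M$ for all
  $\zeta\in C_0^\infty(\Omega\times\R)$ and $1<p<\infty$.
\end{lemma}

\begin{proof}
  Let $\Pi$ be the pointwise projection onto $[u_-,u_+]$. For $k>0$ we
  consider the penalized equation
  \begin{equation}\label{penalty}
    u^k=(D+\sigma+k)^{-1}(\sigma\overline{u}+k\,\Pi u^k)\quad\mbox{in } Q.
  \end{equation}
  Its right hand side is a contraction in $L^2(Q)$ which preserves the bound
  $|u|\le M$. The fixed point satisfies
  $u^k\le(\sigma M+ku_+)/(\sigma+k)\le u_++\sigma M/k$, and in the same way
  $u^k\ge u_--\sigma M/k$. Hence $\lambda^k=k(u^k-\Pi u^k)$ is bounded by
  $\sigma M$. Moreover, $Du^k+\lambda^k=\sigma(\overline{u}-u^k)$, and
  $\langle\lambda^k,\phi-\Pi u^k\rangle_{L^2(Q)}\le0$ for all measurable
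  $\phi$ with $u_-\le\phi\le u_+$. Along a sequence $k\to\infty$, $u^k$
  converges weakly in $H^{1,1/2}_{0;0,}(Q)$ and strongly in $L^2(Q)$, and
  $\lambda^k$ converges weakly. The limits satisfy
  \eqref{optimality system}, so that the limit of $u^k$ is the minimizer.

  Now $u_\varrho$ and $Du_\varrho$ are bounded in $\Omega\times\R$. From
  \eqref{cutoff}, (i) and (iii) we obtain $\nabla_x(\zeta u_\varrho)\in L^p$
  for all $\zeta$. Then the right hand side of \eqref{cutoff} is in $L^p$,
  and (i) gives the assertion.
\end{proof}

\noindent
A bound with $|u_\pm|>M$ is never active, so one-sided constraints are
included. Since $u_\varrho$ is continuous in $\Omega\times\R$, at most one of
the bounds is active near a given point. This leads to the following local
problem. Let $\cO\subset\R^{n+1}$ be open and bounded, $n+2<p<\infty$,
$\sigma\ge0$, and $f\in W^{2,p}(\cO)$. We consider $v\in W^{2,1}_p$ with compact
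support such that
\begin{equation}\label{obstacle}
  v\ge0,\qquad \lambda:=Dv+\sigma v+f\ge0,\qquad \lambda\,v=0
  \qquad\mbox{in } \cO .
\end{equation}
Indeed, if $u_\varrho>u_-$ and $\overline{u}\in W^{2,p}$ in
$\cO\Subset\Omega\times(0,2T)$, then \eqref{obstacle} holds for
\begin{equation}\label{reduction}
  v=\chi\,(u_+-u_\varrho),\qquad
  f=\sigma(\overline{u}-u_+)-E_\chi(u_+-u_\varrho),
\end{equation}
where $\chi\in C_0^\infty(\Omega\times\R)$ is one near $\overline{\cO}$, and
$u_+$ is constant on $\Omega\times\R$. The lower bound is treated by a change
of sign. Similarly, if $v$ solves \eqref{obstacle} and
$\chi\in C_0^\infty(\cO)$, then $\chi v$ solves \eqref{obstacle} in a smaller
set, with $f-E_\chi v\in W^{2,p}$ in place of $f$. We call this
\emph{localization}. It turns local bounds for $v$ into bounds on $\R^{n+1}$,
and in the smaller set it does not change the function
\begin{equation}\label{Def g}
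  g:=\Lambda v+\sigma v+f=\lambda+\Delta_xv .
\end{equation}

\section{The obstacle problem in anisotropic Sobolev spaces}
\label{Section:Aniso}
We start with two results for linear inequalities.

\begin{lemma}\label{Lemma minimum}
  Let $U$ be open and bounded, and let $\Phi$ be bounded and continuous in
  $\R^{n+1}$. If $\Phi\ge0$ outside of $U$, and $D\Phi\ge c>0$ in $U$ in the
  sense of distributions, then $\Phi\ge0$.
\end{lemma}

\begin{proof}
  Otherwise $\{\Phi\le\frac12\inf\Phi\}$ is a compact subset of $U$. A
  sufficiently fine mollification $\Phi_\varepsilon$ attains its global
  minimum close to this set, where $D\Phi_\varepsilon\ge c$. But at a global
  minimum we have $\Lambda\Phi_\varepsilon\le0$ and
  $\Delta_x\Phi_\varepsilon\ge0$.
\end{proof}

\begin{lemma}\label{Lemma subsolution}
  Let $\psi\in W^{2,1}_p$ have compact support, let $0\le F\in L^p(\cO)$, and
  assume $D\psi\le F$ almost everywhere in $\cO\cap\{\psi>0\}$. Then
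  $\psi_+=\max\{\psi,0\}$ satisfies $D\psi_+\le F$ in $\cO$ in the sense of
  distributions. For $\zeta\in C_0^\infty(\cO)$ and $\cO'\Subset\cO$ there hold
  \begin{eqnarray}
    \|\zeta^2\psi_+\|_{Z^{1/2}} & \lesssim &
    \|F\|_{L^p(\cO)}+\|\psi\|_{Z^{-1/2}}, \label{energy}\\
    \|\psi_+\|_{L^\infty(\cO')} & \lesssim &
    \|F\|_{L^p(\cO)}+\|\psi_+\|_{L^2(\R^{n+1})}. \label{sup}
  \end{eqnarray}
\end{lemma}

\begin{proof}
  By positivity we have
  $\psi_+-e^{-sD}\psi_+\le\ind_{\{\psi>0\}}(\psi-e^{-sD}\psi)$. Dividing by
  $s\to0$ gives Kato's inequality $D\psi_+\le\ind_{\{\psi>0\}}D\psi$, and the
  first assertion follows.

  Next we set $\phi=\zeta^2\psi_+$, and we multiply $D\psi\le F$ by
  $\zeta^2\phi$. With inner products and norms in $L^2(\R^{n+1})$ we have
  \begin{eqnarray*}
    \langle-\Delta_x\psi,\zeta^2\phi\rangle & = &
    \|\nabla_x\phi\|^2-4\,\langle|\nabla_x\zeta|^2\psi,\phi\rangle,\\
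    \langle\Lambda\psi,\zeta^2\phi\rangle & = &
    \langle\Lambda(\zeta^2\psi),(\zeta^2\psi)_+\rangle
    -\langle[\Lambda,\zeta^2]\psi,\phi\rangle
    \;\ge\;\|\Lambda^{1/2}\phi\|^2-\langle[\Lambda,\zeta^2]\psi,\phi\rangle,
  \end{eqnarray*}
  and $\|\phi\|^2=\langle\zeta^2\psi,\phi\rangle$. Hence
  \[
    \|\phi\|^2+\|\Lambda^{1/2}\phi\|^2\le
    \big\langle\zeta^2F+4|\nabla_x\zeta|^2\psi+[\Lambda,\zeta^2]\psi
    +\zeta^2\psi,\phi\big\rangle,
  \]
  and \eqref{energy} follows from (iii) and duality.

  To prove \eqref{sup}, let $0\le\zeta,\chi\in C_0^\infty(\cO)$ with $\chi=1$
  near the support of $\zeta$. Assume that $\|\chi\psi_+\|_{L^q}$ is bounded by
  the right hand side of \eqref{sup} for some $q\in[2,p]$, which is true for
  $q=2$. In \eqref{cutoff} for $\psi_+$ we estimate $\zeta D\psi_+\le\zeta F$,
  and
  \[
    \big|[\Lambda,\zeta]((1-\chi)\psi_+)\big|(x,t)\le
    F_0(x):=c\,\|\psi_+(x,\cdot)\|_{L^2(\R)} .
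  \]
  The function $(D+1)^{-1}F_0=(1-\Delta_x)^{-1}F_0\in H^2(\R^n)$ is bounded,
  because $n\le3$. All other terms are in $L^q+\mbox{div}_xL^q$. By (i) and
  (ii) we obtain the bound for $\|\zeta\psi_+\|_{L^{q_1}}$ whenever
  $0\le\frac1q-\frac1{q_1}<\frac1{n+2}$. After finitely many steps we reach
  $q=p$, and then $q_1=\infty$.
\end{proof}

\noindent
The negative norm in \eqref{energy} is what allows us to estimate second
differences in time. In the next lemma and in Theorem \ref{Thm local}, the
constants depend only on $n$, $p$, $\sigma$, the sets involved, and bounds for
$\|f\|_{W^{2,p}(\cO)}$, for $\|v\|_{W^{2,1}_p}$, and for the support of $v$.

\begin{lemma}\label{Lemma semiconvex}
  A solution of \eqref{obstacle} satisfies, locally in $\cO$ and in the sense
  of distributions,
  \[
    |\partial_tv|\le c,\qquad \partial_t^2v\ge-c,\qquad|\nabla_x^2v|\le c .
  \]
\end{lemma}

\begin{proof}
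  We shrink $\cO$ whenever needed. For a unit vector $e\in\R^{n+1}$ and small
  $h\ne0$ let
  \[
    \psi^1(X)=\frac{v(X)-v(X-he)}{|h|},\qquad
    \psi^2(X)=\frac{2v(X)-v(X+he)-v(X-he)}{h^2}.
  \]
  If $\psi^i(X)>0$, then $v(X)>0$, and so $\lambda(X)=0$. Since $\lambda\ge0$
  and $\sigma\ge0$, we conclude $D\psi^i\le F$ on $\{\psi^i>0\}$, where $F$ is
  the modulus of the corresponding difference quotient of $f$. This is bounded
  in $L^p$, and for $i=1$ even in $L^\infty$, uniformly in $h$.

  Let $e$ be the time direction. Since $\psi^1$ is bounded in $L^2$, Lemma
  \ref{Lemma subsolution}, for both signs of $h$, shows that $\partial_tv$
  is locally in $L^\infty\cap Z^{1/2}$. After localization this holds
  globally, and therefore $\psi^2$ is bounded in $Z^{-1/2}$. By
  \eqref{energy}, $\chi\psi^2_+$ is bounded in $L^2$ for
  $\chi\in C_0^\infty(\cO)$. We apply \eqref{sup} to $\chi\psi^2$, in a set where
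  \eqref{far field} holds. The additional term $E_\chi\psi^2$ is bounded by
  $c\|v\|_{L^\infty}$, as we can move the difference quotient to the smooth
  kernel. This gives $\psi^2\le c$, i.e., $\partial_t^2v\ge-c$.

  If $e$ is a spatial direction, $\psi^2$ is bounded in $L^2$ from the start,
  and \eqref{sup} gives $\partial_e^2v\ge-c$. From $\partial_t^2v\ge-c$ and
  \eqref{Lambda} we obtain $\Lambda v\le c$, and then $\Delta_xv\le c$ by
  \eqref{Def g}. So all eigenvalues of $\nabla_x^2v$ are bounded.
\end{proof}

\noindent
After localization, $\partial_tv$ and $\nabla_x^2v$ are bounded in $\R^{n+1}$.
When applying the inequality
$\|\nabla_x\phi\|_\infty^2\lesssim\|\phi\|_\infty\|\nabla_x^2\phi\|_\infty$ to
differences in time, we conclude
\begin{equation}\label{gradient}
  |\nabla_xv(X)-\nabla_xv(Y)|\lesssim d(X-Y)^{1/2}.
\end{equation}
For a finer analysis we need the fundamental solution of $D$. It is the
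integral over $s$ of the kernel of $e^{-sD}$,
\[
  G(x,t)=\int_0^\infty\frac{e^{-|x|^2/4s}}{(4\pi s)^{n/2}}\,P_s(t)\,ds,\qquad
  P_s(t)=\frac{s}{\pi(s^2+t^2)} .
\]
It is positive, it depends only on $|x|$ and $|t|$, and it decreases in both.

\begin{lemma}\label{Lemma G}
  We have $G(0,t)=\gamma_n|t|^{-n/2}$ with $0<\gamma_n<\infty$. Moreover,
  $G\simeq d^{-n/2}$, and $|\partial_t^jG|\lesssim d^{-n/2-j}$ for $j=1,2$.
  There hold
  \begin{equation}\label{G Lipschitz}
    |G(X-Y)-G(Y)|\lesssim d(X)^{1/2}\,d(Y)^{-(n+1)/2}
    \quad\mbox{for } d(X)\le d(Y)/4,
  \end{equation}
  \begin{equation}\label{G axis}
    \partial_t^jG(y,\theta)=\partial_t^jG(0,\theta)
    \big[1+O(|y|/\sqrt\theta)\big]
    \quad\mbox{for } |y|^2\le\theta,\; j=0,1,2,
  \end{equation}
  and, for $0<|y|^2\le\tau$,
  \begin{equation}\label{G line}
    \int_{-\tau}^\tau G(y,t)\,dt=2\gamma_2\log\frac{\tau}{|y|^2}+O(1)
    \quad(n=2),\qquad
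    \int_{-\tau}^\tau G(y,t)\,dt\simeq\frac1{|y|}\quad(n=3).
  \end{equation}
\end{lemma}

\begin{proof}
  For $x\ne0$ the function $G$ is smooth. For $t\ne0$ we have
  $|\partial_t^jP_s(t)|\lesssim|t|^{-j}P_s(t)$ for all $j$. Since $n\le3$, the
  integrals
  \[
    \int_0^\infty\frac{s^{1-n/2}}{s^2+t^2}\,ds,\qquad
    \int_0^\infty\frac{|x|\,s^{-n/2}e^{-|x|^2/4s}}{s^2+t^2}\,ds
  \]
  are locally bounded for $t\ne0$, and they control $\partial_t^jG$ and
  $\nabla_x\partial_t^jG$. So all $\partial_t^jG$ are locally Lipschitz
  continuous away from the origin. Together with $G(rx,r^2t)=r^{-n}G(x,t)$
  this gives all assertions except \eqref{G line}. For the latter we use
  $G\simeq d^{-n/2}$, and, if $n=2$ and $|t|\ge|y|^2$, we use \eqref{G axis}.
\end{proof}

\section{Optimal regularity}\label{Section:Regularity}
For $\tau>0$ let $\ell=\ell(\tau)=\max\{4,\log(1/\tau)\}$. We define the
nondecreasing functions
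\begin{equation}\label{moduli}
  \begin{array}{llll}
    b(\tau)=e^{-\sqrt\ell}, & \omega(\tau)=\sqrt\ell\,e^{-\sqrt\ell}, &
    \omega^*(\tau)=\ell\,e^{-\sqrt\ell} & \mbox{for } n=2,\\[1mm]
    b(\tau)=\ell^{-2}, & \omega(\tau)=\ell^{-2}, &
    \omega^*(\tau)=\ell^{-1} & \mbox{for } n=3,
  \end{array}
\end{equation}
with value zero at $\tau=0$. They vary slowly, i.e., for any $\alpha>0$,
\begin{equation}\label{slow}
  \omega(\tau')\le c(\alpha)\,(\tau'/\tau)^\alpha\,\omega(\tau)
  \quad\mbox{for } \tau\le\tau',
\end{equation}
and the same holds for $b$. For $\tau\le e^{-4}$ we compute
\begin{equation}\label{integrals}
  \int_0^\tau b^{n/2}\,\frac{d\theta}{\theta}=
  \left\{\begin{array}{ll} 2\,(1+\sqrt\ell)\,b(\tau), & n=2,\\[1mm]
  \frac12\,b(\tau), & n=3,\end{array}\right.
  \qquad
  \int_0^\tau\omega\,\frac{d\theta}{\theta}\simeq\omega^*(\tau).
\end{equation}
The main tool is a barrier in the complement of the cusp
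\[
  {\mathcal{C}}=\big\{(y,-\theta):\;0\le\theta\le\theta_0,\;
  |y|^2\le\beta\,\theta\,b(\theta)\big\}.
\]

\begin{lemma}\label{Lemma barrier}
  There is $\beta\ge1$ such that for all sufficiently small $\theta_0$ there
  exists a continuous function $\Psi$ on $\R^{n+1}$ with $D\Psi=0$ outside of
  ${\mathcal{C}}$, and
  \[
    b(\tau)\lesssim\Psi(X)\lesssim\omega(\tau),\qquad
    \tau=\min\{d(X),\theta_0\}.
  \]
\end{lemma}

\begin{proof}
  For given $\beta\ge1$ let $\theta_0\le e^{-4}/4$ be so small that
  $\beta\,\ell\,b\le1$ on $(0,4\theta_0]$. The constants below do not depend on
  $\beta$ and $\theta_0$. Let $\mu$ be the measure on ${\mathcal{C}}$ which
  distributes the mass $\theta^{n/2-1}b(\theta)^{n/2}\,d\theta$ uniformly over
  the section at time $-\theta$. For $Y=(y,-\theta)\in{\mathcal{C}}$ we have
  $d(Y)=\theta$. We set
  \[
    \Psi(X)=\int\big[G(Y)-G(X-Y)\big]\,d\mu(Y),
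  \]
  where $\int G\,d\mu<\infty$ by \eqref{integrals}. Then $D\Psi=-\mu$ and
  $\Psi(0)=0$. Away from the origin $\mu$ has a locally bounded density, so
  $\Psi$ is continuous there. Continuity at the origin will follow from the
  estimates. For $X\neq0$ we write $\Psi(X)=I_1-I_2+I_3$, where
  \[
    I_1=\int_{\theta<4\tau}G(Y)\,d\mu,\qquad
    I_2=\int_{\tau/4<\theta<4\tau}G(X-Y)\,d\mu,
  \]
  \[
    I_3=\int_{\theta>4\tau}\big[G(Y)-G(X-Y)\big]\,d\mu
    -\int_{\theta<\tau/4}G(X-Y)\,d\mu .
  \]
  From now on $b$ and $\ell$ without argument are taken at $\tau$. The first
  integral in $I_3$ appears only if $\tau=d(X)$, and in the second we have
  $d(X-Y)\ge\tau/4$. By \eqref{G Lipschitz} and the slow variation of $b$,
  \[
    |I_3|\lesssim\sqrt\tau\int_{4\tau}^\infty
    b(\theta)^{n/2}\theta^{-3/2}\,d\theta+b^{n/2}\lesssim b^{n/2}.
  \]
  Since $I_1\lesssim\omega(\tau)$ by \eqref{integrals}, and $I_2\ge0$, the
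  upper estimate follows.

  The sections appearing in $I_2$ have a radius of at least $r_1$, where
  $r_1^2=\frac14\beta\tau\,b(\tau/4)\simeq\beta\tau b$. Since $G$ decreases in
  $|x|$, its mean value over such a ball, with any center, is at most its mean
  value over $B_{r_1}=\{|y|<r_1\}$. Since $G$ also decreases in $|t|$, we get
  \[
    I_2\le(4\tau)^{n/2-1}\,b(4\tau)^{n/2}\,\frac1{|B_{r_1}|}
    \int_{B_{r_1}}\int_{-2\tau}^{2\tau}G(y,t)\,dt\,dy .
  \]
  For $n=3$, \eqref{G line} gives
  $I_2\lesssim\sqrt\tau\,b^{3/2}/r_1\lesssim b/\sqrt\beta$. Also
  $|I_3|\lesssim b/\sqrt\beta$, while $I_1\gtrsim b$. So the lower estimate
  holds for large $\beta$.

  For $n=2$ we have $b(4\tau)\le(1+c/\sqrt\ell)\,b$,
  $\log(\tau/r_1^2)=\sqrt\ell-\log\beta+O(1)$, and $0\le\log\beta\le\sqrt\ell$.
  Therefore \eqref{G line} gives
  \[
    I_2\le\big[2\gamma_2(\sqrt\ell-\log\beta)+c\big]\,b .
  \]
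  On the other hand, by \eqref{G axis}, \eqref{integrals} and
  $\beta\ell b\le1$,
  \[
    I_1\ge2\gamma_2\,(1-c\sqrt{\beta b})\,(1+\sqrt\ell)\,b
    \ge\big[2\gamma_2\sqrt\ell-c\big]\,b .
  \]
  The leading terms cancel, and $\Psi(X)\ge[2\gamma_2\log\beta-c]\,b$. Again it
  remains to choose $\beta$ large.
\end{proof}

\begin{theorem}\label{Thm local}
  Let $n=2,3$, and let $v$ solve \eqref{obstacle}. Then $v\in C^1(\cO)$, and on
  any compact subset of $\cO$ there hold $|\nabla_x^2v|\le c$,
  \[
    |\partial_tv(X)-\partial_tv(Y)|\le c\,\omega(d(X-Y)),\qquad
    |g(X)-g(Y)|\le c\,\omega^*(d(X-Y)).
  \]
  Moreover, $\lambda=g\,\ind_{\{v=0\}}$ and $\Delta_xv=g\,\ind_{\{v>0\}}$ almost
  everywhere in $\cO$, and $g\ge0$ on $\{v=0\}\cap\cO$.
\end{theorem}

\begin{proof}
  We localize, so that $w=\partial_tv$ and $\nabla_x^2v$ are bounded in
  $\R^{n+1}$. We fix $\theta_0$ as in Lemma \ref{Lemma barrier}, and so small
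  that \eqref{obstacle} and $\partial_t^2v\ge-c$ hold within the
  $d$-distance $9\theta_0$ of the compact set.

  We first estimate $w$ near a zero of $v$ which is within the distance
  $\theta_0$ of the compact set. We move this zero to the origin. Since
  $v\ge0$, we have $v(x,0)\le c|x|^2$. For small $h>0$ let
  $\psi(x,t)=[v(x,t)-v(x,t-h)]/h$. The function $v+ct^2$ is convex in $t$. For
  $t<0$ we compare its slopes on $(t-h,t)$ and on $(t,0)$, and we use
  $v(x,t)\ge0$, to obtain
  \[
    \psi(x,t)\lesssim\frac{|x|^2}{|t|}+|t|+h .
  \]
  Together with $\psi(0)\le0$ this gives $\psi_+\lesssim b(|t|)+h$ on
  ${\mathcal{C}}$. Moreover, $\psi_+$ is continuous and bounded uniformly in
  $h$. By Lemma \ref{Lemma subsolution} and the proof of Lemma
  \ref{Lemma semiconvex}, $D\psi_+\le c$ in $\{d<\theta_0\}$. In this set
  $De^{-|x|^2}\ge1$. Now consider
  \[
    \Phi=K\Psi+K_0\,\big(e^{-|x|^2}-1+h\big)-\psi_+,\qquad
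    U=\{d<\theta_0\}\setminus{\mathcal{C}}.
  \]
  We first choose $K_0$ large, and then $K$, both independent of $h$. Then
  $D\Phi\ge1$ in $U$, and the lower estimate for $\Psi$ gives $\Phi\ge0$ outside
  of $U$. Lemma \ref{Lemma minimum} yields $\psi\le K\Psi+K_0h$, and so
  $w\le K\Psi$. The problem is invariant under time reversal. Hence
  \begin{equation}\label{growth}
    |w(Y)|\lesssim\omega(d(Y-X_0))\quad\mbox{for any such zero } X_0,
  \end{equation}
  and almost all $Y$.

  Now let $X$ be in the compact set, and let $\delta$ be the minimum of
  $\theta_0$ and the $d$-distance of $X$ to $\{v=0\}$. By \eqref{growth}, or by
  the boundedness of $w$ if $\delta=\theta_0$, we have
  $|w(Y)|\lesssim\omega(\delta+d(Y-X))$. In the open set $\{v>0\}$,
  $Dw=-\sigma w-\partial_tf$ is bounded. If $\delta>0$, the function
  $W(y,\theta)=w(X+(\sqrt\delta\,y,\delta\theta))/\omega(\delta)$ therefore
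  satisfies $|W|\lesssim(1+d)^{1/2}$ in $\R^{n+1}$, and $|DW|\le c$ in
  $\{d<1\}$. By \eqref{cutoff} and (i)--(iii), $W$ is H\"older continuous in
  $\{d\le1/4\}$ with the exponent $\alpha=\frac12(1-\frac{n+2}{p})$. Thus $w$ is
  continuous in $\{v>0\}$. On $\{v=0\}$ we have $w=0$ almost everywhere, and
  we choose this representative. Then
  \begin{equation}\label{interior}
    |w(Y)-w(X)|\lesssim\omega(\delta)\,\big(d(Y-X)/\delta\big)^\alpha
    \quad\mbox{for } d(Y-X)\le\delta .
  \end{equation}
  By \eqref{slow} this is bounded by $c\,\omega(d(Y-X))$. For $d(Y-X)\ge\delta$,
  both $|w(X)|$ and $|w(Y)|$ satisfy this bound. This proves the estimate for
  $\partial_tv$.

  We localize once more, so that this estimate holds in $\R^{n+1}$. Then
  $|\delta_\theta v|\lesssim\theta\,\omega(\theta)$, and \eqref{Lambda}
  converges absolutely. With $\tau=d(X-Y)$, and using \eqref{gradient}, we also
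  have
  \[
    |\delta_\theta v(X)-\delta_\theta v(Y)|\lesssim
    \min\big\{\theta\,\omega(\tau),\sqrt{\tau\theta}\big\}
    \quad\mbox{for }\theta\ge\tau .
  \]
  Splitting \eqref{Lambda} at $\theta=\tau$ and at
  $\theta=\tau/\omega(\tau)^2$, we obtain for small $\tau$
  \[
    |\Lambda v(X)-\Lambda v(Y)|\lesssim
    \int_0^\tau\omega\,\frac{d\theta}{\theta}
    +\omega(\tau)\log\frac{e}{\omega(\tau)}\lesssim\omega^*(\tau).
  \]
  Since $v$ and $f$ are Lipschitz continuous, the estimate for $g$ follows.

  Finally, $\Delta_xv=0$ almost everywhere on $\{v=0\}$, and $\lambda=0$ on
  $\{v>0\}$. So the two formulas follow from \eqref{Def g}. If $g$ were negative
  near a zero of $v$, then $\lambda\ge0$ would imply $\lambda=0$ and
  $\Delta_xv=g<0$ there, by continuity for each fixed $t$. This is impossible
  at a minimum.
\end{proof}

\noindent
Now we return to the control problem. For \eqref{reduction} the function $g$ is
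\[
  g_\varrho:=\sigma(\overline{u}-u_\varrho)-\Lambda u_\varrho ,
\]
and for the lower bound it is $-g_\varrho$. Since $\partial_tu_\varrho=0$ on
${\mathcal{A}}$, Theorem \ref{Thm local} gives the following result.

\begin{theorem}\label{Thm control}
  Let $n=2,3$ and $\overline{u}\in L^\infty(Q)$, and assume
  $\overline{u}\in W^{2,p}(\cO)$, $p>n+2$, in an open set $\cO\subset Q$. Let
  $u_\varrho$ be the minimizer of \eqref{functional}. On any compact subset of
  $\cO$, $\nabla_x^2u_\varrho$ is bounded, and $\partial_tu_\varrho$ and
  $g_\varrho$ have the moduli of continuity $c\,\omega$ and $c\,\omega^*$ with
  respect to $d$. The multiplier and the control are given by
  \[
    \lambda=g_\varrho\,\ind_{\mathcal{A}},\qquad
    z_\varrho=(\partial_tu_\varrho+g_\varrho)\,\ind_{Q\setminus{\mathcal{A}}}
    \qquad\mbox{almost everywhere in }\cO .
  \]
  In particular, the control is locally bounded in $\cO$, and on the inactive
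  set it has locally the modulus $c\,\omega^*$, up to the free boundary.
\end{theorem}

\noindent
So $g_\varrho$ is the jump of the control across the free boundary. Where this
jump is not zero, a loss of H\"older continuity is possible only if the active
set is thin.

\begin{theorem}\label{Thm free boundary}
  Let $v$ be as in Theorem \ref{Thm local}, and let
  $X_0=(x_0,t_0)\in\cO\cap\partial\{v>0\}$ with $g(X_0)\ne0$. Assume that
  $\{x:v(x,t_0)=0\}$ has positive upper Lebesgue density at $x_0$. Then, near
  $X_0$ and after a rotation in space,
  \[
    \{v>0\}=\{x_n>\varphi(x_1,\ldots,x_{n-1},t)\}
  \]
  with a function $\varphi$ which is Lipschitz continuous in all variables.
  Moreover, $\partial_tv$ and $g$ are H\"older continuous near $X_0$.
\end{theorem}

\begin{proof}
  We localize, and we assume $X_0=0$ and $g(0)=1$. If $v(x,t)>0$ at a point
  near the origin, then $v(\cdot,t)-|\cdot-x|^2/(4n)$ is subharmonic in
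  $\{v(\cdot,t)>0\}$, so that $\sup_{|y-x|\le r}v(y,t)\ge r^2/(4n)$ for small
  $r$. By continuity this also holds for $(x,t)=0$.

  Let $v_r(x,t)=r^{-2}v(rx,r^2t)$. By \eqref{gradient} and \eqref{growth}, along
  a sequence $r\to0$ which realizes the upper density, $v_r$ converges in
  $C^1_{\rm loc}(\R^{n+1})$ to a function $v_0(x)\ge0$. It has bounded second
  derivatives, $\Delta v_0=\ind_{\{v_0>0\}}$, $0\in\partial\{v_0>0\}$, and
  $\{v_0=0\}$ has positive measure. By the theory of the classical obstacle
  problem \cite{Caf77,Caf98,PSU}, such a function is convex, and its rescalings
  at the origin converge to $\frac12(x_n)_+^2$, after a rotation. Hence
  $v_r\to\frac12(x_n)_+^2$ in $C^1_{\rm loc}(\R^{n+1})$ along a new sequence
  $r\to0$.

  Let ${\mathcal{B}}_R$ be the Euclidean ball of radius $R$ around the origin of
  $\R^{n+1}$. We claim that for small $r$ in this sequence
  \begin{equation}\label{cone}
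    2\,\partial_ev_r\ge v_r\quad\mbox{in }{\mathcal{B}}_1,\quad
    \mbox{for all } e\in\R^{n+1}\mbox{ with } e_n=1,\;|e|\le2 .
  \end{equation}
  Suppose this fails at $X_1\in{\mathcal{B}}_1$, and set
  $\Phi=2\partial_ev_r-v_r+\frac1{10}|X-X_1|^2$. Then $\Phi(X_1)<0$, and
  $\Phi\ge0$ on $\{v_r=0\}\cap{\mathcal{B}}_4$. For small $r$ also $\Phi>0$ in
  ${\mathcal{B}}_4\setminus{\mathcal{B}}_2$. Let $D_1=\Lambda_1-\Delta_x$, where
  $\Lambda_1$ is the part $\theta<1$ of \eqref{Lambda}. In
  $U={\mathcal{B}}_2\cap\{v_r>0\}$ we have $D\partial_ev_r=O(r)$,
  $\Delta_xv_r=1+o(1)$, and $|\Lambda_1v_r|\lesssim\omega^*(r^2)$. For
  $\theta\ge1$, $\sup_U|\delta_\theta\partial_ev_r|$ is bounded by
  $c\sqrt\theta$, and it tends to zero as $r\to0$. So
  $(\Lambda-\Lambda_1)\partial_ev_r=o(1)$ by dominated convergence. All this is
  uniform in $e$ and $X_1$, and
  \[
    D_1\Phi\ge1-\frac{2n+2/\pi}{10}-o(1)\ge\frac14\quad\mbox{in } U .
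  \]
  The proof of Lemma \ref{Lemma minimum}, for $D_1$ and the minimum over
  ${\mathcal{B}}_4$, now gives a contradiction.

  By \eqref{cone}, $v$ is monotone in a cone of space-time directions around
  the $x_n$ axis, which gives the Lipschitz graph. It also implies
  $|\partial_tv|\lesssim|\nabla_xv|$ near the origin. By \eqref{gradient},
  \eqref{growth} then holds there with $\min\{1,\tau^\alpha\}$ in place of
  $\omega(\tau)$. With this modulus, the arguments following \eqref{growth} give
  the H\"older continuity of $\partial_tv$ and $g$.
\end{proof}

\section{An example with analytic data}\label{Section:Example}
Let $\Omega$ be a ball with center at the origin, and let $T>0$ and
$\varrho>0$ be arbitrary. Let $\phi_1$ be the first Dirichlet eigenfunction of
$-\Delta_x$, with $\phi_1(0)=1$ and with the eigenvalue $\kappa_1$. We choose
$u_\pm=\pm1$, and
\begin{equation}\label{target}
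  \overline{u}=(1+\varepsilon)\,\big[1+\varrho\,(\kappa_1+\nu_0)\big]\,u^\circ,
  \qquad u^\circ(x,t)=\phi_1(x)\,\sin\frac{\pi t}{2T}.
\end{equation}
Without constraints, the optimal state would be $(1+\varepsilon)u^\circ$.

\begin{lemma}\label{Lemma geometry}
  For all sufficiently small $\varepsilon>0$, $u_\varrho$ is radially symmetric,
  and there are $t_*\in(0,T)$ and a nondecreasing function $r\ge0$ such that
  \[
    {\mathcal{A}}=\{(x,t)\in Q:\;t\ge t_*,\;|x|\le r(t-t_*)\}.
  \]
  The function $g_\varrho$ is positive near $\overline{\mathcal{A}}$. Moreover,
  there is a continuous function $W\ge0$ on $\R^{n+1}$ with compact support
  such that $W=\partial_tu_\varrho$ and $DW\ge c_0-\partial_t\lambda$ near
  $(0,t_*)$, with $c_0>0$.
\end{lemma}

\begin{proof}
  Consider the closed convex cone of all nonnegative functions in $L^2(Q)$
  which are radial and nonincreasing in $|x|$, and nondecreasing in $t$. By the
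  maximum principle it is preserved by $e^{s\Delta_x}$ and by
  $e^{s\partial_t^2}$, and hence by $(D+\sigma+k)^{-1}$. It is also preserved by
  $\Pi$, and it contains $\overline{u}$. By \eqref{penalty} it contains
  $u_\varrho$. This gives the form of ${\mathcal{A}}$. The set ${\mathcal{A}}$
  has positive measure, since otherwise $\lambda=0$ and
  $u_\varrho=(1+\varepsilon)u^\circ$. So $t_*<T$.

  As $\varepsilon\to0$ we have $u_\varrho\to u^\circ$ in $L^2(Q)$, since the
  minimizer depends continuously on the target. By Lemma
  \ref{Lemma multiplier} the convergence is locally uniform in
  $\Omega\times\R$. Hence ${\mathcal{A}}$ shrinks to the point $(0,T)$. The
  extended target is smooth, so Theorem \ref{Thm local} applies to
  \eqref{reduction} near $(0,T)$, uniformly in $\varepsilon$. The functions
  $g_\varrho$ are therefore equicontinuous there. They converge to
  $-\Delta_xu^\circ=\kappa_1u^\circ>0$ as distributions, and hence uniformly.

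  Now fix $\varepsilon$. The extended function $\partial_tu_\varrho$ is
  nonnegative for $|t|<T$, odd with respect to $t=T$, and $4T$-periodic. Let
  $W=\chi\,\partial_tu_\varrho$, where $\chi$ is one near $(0,t_*)$, and is
  supported within the distance $\eta$ of this point. By
  \eqref{optimality system} and \eqref{far field}, near $(0,t_*)$,
  \[
    DW+\partial_t\lambda=\sigma\,\partial_t(\overline{u}-u_\varrho)
    +E_\chi\partial_tu_\varrho .
  \]
  The first term on the right is continuous, with the value
  $\sigma\partial_t\overline{u}(0,t_*)>0$ at $(0,t_*)$. Summing over all
  reflections, the second term becomes
  \[
    \int_{-T}^T\Big[(1-\chi(x,\theta))\,N(t,\theta)
    +\chi(x,\theta)\Big(N(t,\theta)-\frac1{\pi(t-\theta)^2}\Big)\Big]\,
    \partial_tu_\varrho(x,\theta)\,d\theta,
  \]
  where
  \[
    N(t,\theta)=\frac{\pi}{16T^2}\Big[\sin^{-2}\frac{\pi(t-\theta)}{4T}
    -\cos^{-2}\frac{\pi(t+\theta)}{4T}\Big].
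  \]
  From $\cos^2A-\sin^2B=\cos(A+B)\cos(A-B)$ we conclude $N\ge0$ for
  $|t|,|\theta|<T$. The factor of $\chi$ is bounded for $t,\theta$ near $t_*$.
  So $E_\chi\partial_tu_\varrho\ge-c\,\eta$, and it remains to choose $\eta$
  small.
\end{proof}

\noindent
From now on $\varepsilon$ is fixed. We reverse time, and let $v$ be a
localization of $1-u_\varrho(x,t_*-t)$ near the origin. The functions $g$,
$\lambda$ and $W$ are written in the same variables. So the contact set is
$\{(y,-\theta):\theta\ge0,\,|y|\le r(\theta)\}$, on this set $\lambda\simeq1$,
and $DW\ge c_0+\partial_t\lambda$.

For small $t>0$ we have $\Delta_xv=g\gtrsim1$. By radial symmetry, and letting
$t\to0$, this gives $v(y,0)\gtrsim|y|^2$ in a ball which contains all sections
of the contact set. On the other hand, for $|y|=r(\theta)$ both $v$ and
$\partial_tv$ vanish at $(y,-\theta)$, so that
$v(y,0)\lesssim\theta\,\omega(\theta)$. Hence
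\[
  a(\theta):=\frac{r(\theta)^2}{\theta}\lesssim\omega(\theta)\to0
  \quad\mbox{as }\theta\to0 .
\]
By \eqref{G axis} we can choose $\theta_0$ so small that $G(y,\cdot)$ is convex
on $[\theta/2,\infty)$ whenever $|y|\le r(\theta)$, $0<\theta<\theta_0$. We
write $d\lambda$ for the measure $\lambda(y,-\theta)\,dy\,d\theta$ on this set,
and we define
\[
  m(\tau)=\int_{\theta<\tau}|\partial_tG(y,\theta)|\,d\lambda,\qquad
  S(\tau)=\int_{\theta<2\tau}G(y,\theta-\tau)\,d\lambda .
\]
Let $\vartheta(a)=a\log(1/a)$ for $n=2$, and $\vartheta(a)=a$ for $n=3$, so that
$\vartheta(b)=\omega$. From \eqref{G axis}, \eqref{G line} and the monotonicity
of $r$ we obtain, for small arguments,
\begin{equation}\label{m and S}
  \theta\,m'(\theta)\simeq a(\theta)^{n/2},\qquad
  \tau\,\vartheta(a(\tau))\lesssim S(\tau)\lesssim\tau\,\vartheta(a(2\tau)).
\end{equation}
For the lower bound of $S$ we have integrated over $|y|<r(\tau)$,
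$\tau<\theta<2\tau$ only. The next lemma relates $S$ to $m$.

\begin{lemma}\label{Lemma identity}
  The function $m$ is finite, and for small $\tau>0$ there hold
  \begin{equation}\label{identity}
    -c\,\tau^2\int_{2\tau}^{\theta_0}\frac{m'(\theta)}{\theta}\,d\theta-c\,\tau^2
    \;\le\;S(\tau)-\tau\,m(2\tau)\;\le\;
    c\int_0^{2\tau}\theta\,m'(\theta)\,d\theta+c\,\tau^2,
  \end{equation}
  \begin{equation}\label{v and m}
    \tau\,m(\tau)\lesssim v(0,\tau)+\tau^2,
  \end{equation}
  and
  \begin{equation}\label{Hopf}
    m(\tau)\gtrsim\tau .
  \end{equation}
\end{lemma}

\begin{proof}
  We have $v=G*Dv$. We split $Dv=\lambda_0+F_1+F_2$. Here $\lambda_0$ is the
  restriction of $\lambda$ to $-\theta_0<t<0$, $F_1=-\zeta\,(\sigma v+f)$ with a
  cutoff function $\zeta$ near the origin, and $F_2\in L^1$ vanishes near the
  origin. By Lemma \ref{Lemma G}, $\partial_t^2(G*F_2)$ is bounded near the
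  origin. By \eqref{reduction}, $\partial_t^2f$ is bounded, and so
  $\partial_tF_1$ has the modulus $c\,\omega$ in time. Since $\partial_tG$ is odd
  in time, we find near the origin
  \[
    |\partial_t^2(G*F_1)|\lesssim
    \int_0^c\int_{\R^n}d(y,\theta)^{-n/2-1}\,\omega(\theta)\,dy\,d\theta
    \lesssim\int_0^c\omega\,\frac{d\theta}{\theta}<\infty .
  \]
  Thus $v(0,t)$ and $V(t)=\int G(y,\theta+t)\,d\lambda$ differ by a $C^{1,1}$
  function near $t=0$. In particular $V$ is $C^1$. For $t>0$ we have
  $V'(t)=-\int|\partial_tG(y,\theta+t)|\,d\lambda$. By convexity and monotone
  convergence, $V'(0)=-m(\theta_0)$, which is therefore finite. Since $v$ and
  $\partial_tv$ vanish at the origin, we conclude
  \begin{equation}\label{Taylor}
    v(0,t)=\int R_t\,d\lambda+O(t^2),\qquad
    R_t=G(y,\theta+t)-G(y,\theta)-t\,\partial_tG(y,\theta).
  \end{equation}
  For $t=-\tau$ the left hand side is zero, and so
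  \[
    S(\tau)-\tau\,m(2\tau)=\int_{\theta<2\tau}G\,d\lambda
    -\int_{\theta>2\tau}R_{-\tau}\,d\lambda+O(\tau^2).
  \]
  On the contact set we have $0\le G\lesssim\theta\,|\partial_tG|$, and
  $0\le R_{-\tau}\lesssim\tau^2\theta^{-1}|\partial_tG|$ for $\theta>2\tau$. This
  is \eqref{identity}. For $t=\tau$ we have $R_\tau\ge0$. If $\theta<\tau$, then
  convexity and \eqref{G axis} give
  \[
    R_\tau\ge\frac\tau2\,\Big[|\partial_tG(y,\theta)|
    -|\partial_tG(y,3\theta/2)|\Big]\gtrsim\tau\,|\partial_tG(y,\theta)|,
  \]
  and \eqref{v and m} follows from \eqref{Taylor}.

  To prove \eqref{Hopf}, let $G_\tau=\min\{G,G(0,\tau)\}$ and $\phi=G-G_\tau$.
  Then $\phi\ge0$ is supported in $\{|t|\le\tau,\,|x|^2\le c\tau\}$, and
  $\int\phi\,dX=c_1\tau$ with $c_1>0$, by scaling. From $e^{-sD}G\le G$ we get
  $e^{-sD}G_\tau\le G_\tau$, and so $DG_\tau\ge0$. For small $\tau$, and near the
  origin, we conclude
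  \[
    W\;\ge\;W-(DG_\tau)*W\;=\;\phi*DW\;\ge\;c_0c_1\tau+\partial_t(\phi*\lambda).
  \]
  For $t>0$ both sides are continuous, and at $(0,t)$ the last term is at least
  $-\int_{\theta<\tau}|\partial_tG(y,\theta+t)|\,d\lambda\ge-m(\tau)$. Now let
  $t\to0$, and use $W(0)=0$.
\end{proof}

\begin{lemma}\label{Lemma lower}
  For small $\tau$ we have $\vartheta(a(\tau))\lesssim m(\tau)$, and
  $m(\tau)\gtrsim\omega(\tau)$.
\end{lemma}

\begin{proof}
  By \eqref{identity} and \eqref{Hopf}, $S(\tau)\lesssim\tau\,m(2\tau)$. Hence
  $\vartheta(a(\tau))\lesssim m(2\tau)$ by \eqref{m and S}. Since
  $a^{n/2}=o(\vartheta(a))$, the numbers $m_k=m(2^{-k})$ satisfy
  $m_k-m_{k+1}\le\frac18m_{k-1}$ for large $k$. For $q_k=m_k/m_{k-1}$ this reads
  $q_{k+1}\ge1-1/(8q_k)$. By \eqref{Hopf} we have $q_k\ge1/4$ for infinitely
  many $k$, and then by induction for all large $k$. So
  $m(2\tau)\lesssim m(\tau)$, and the first assertion follows.

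  For $n=3$ we now have $\theta m'\lesssim m^{3/2}$. Integration gives
  $m(\tau)^{-1/2}\lesssim\ell(\tau)$, which is the second assertion.

  For $n=2$ let $L=\log(1/m)$, which tends to infinity as $\tau\to0$. From
  $a\log(1/a)\lesssim m$ we obtain
  \begin{equation}\label{rough}
    \theta\,m'\simeq a\lesssim\frac mL,\qquad\mbox{and so}\qquad
    \log\frac1a\ge L+\log L-c .
  \end{equation}
  In particular $|\theta L'|\lesssim1/L$. Hence $L^2\lesssim\ell$, which implies
  $\tau\lesssim m(\tau)/L(\tau)$. It also follows that
  $m(\theta)/m(\tau)=1+O(1/L(\tau))$ for $\tau/2\le\theta\le2\tau$. Since $m/L$
  is nondecreasing, the upper estimate in \eqref{identity} improves to
  \[
    \Big(1-\frac{c}{L(\tau)}\Big)\frac{S(\tau)}{\tau^2\,m(\tau)}\le\frac1\tau
    \quad\mbox{for } 0<\tau<\tau_0,
  \]
  with a small $\tau_0\le1/2$. We integrate over $(\tau_1/2,\tau_0)$, insert the
  definition of $S$, and interchange the integrals. Keeping only
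  $\tau_1<\theta<\tau_0/2$ and $|\tau-\theta|<\theta/2$, this gives
  \[
    \int_{\tau_1<\theta<\tau_0/2}\frac{1-c/L(\theta)}{m(\theta)}
    \int_{\theta/2}^{3\theta/2}\frac{G(y,\theta-\tau)}{\tau^2}\,d\tau\,d\lambda
    \le\ell(\tau_1).
  \]
  Since $G$ is even in time and $\tau^{-2}$ is convex, the inner integral does
  not increase if we replace $\tau^{-2}$ by $\theta^{-2}$. By \eqref{G line} and
  \eqref{rough} it is therefore at least
  $\gamma_2\theta^{-2}\,[2L+2\log L-c]$, with $L=L(\theta)$. By \eqref{G axis} and
  $\sqrt a\le1/L$ we have
  $\gamma_2\theta^{-2}\ge(1-c/L)\,|\partial_tG(y,\theta)|$. The factors $1-c/L$
  only change the constant in the bracket, and we arrive at
  \[
    \int_{\tau_1}^{\tau_0/2}\big[2L+2\log L-c\big]\,\frac{m'}{m}\,d\theta
    \le\ell(\tau_1).
  \]
  Since $m'/m=-L'$, this means $L^2+2L\log L-cL\le\ell$ at any small $\tau_1$.
  Hence $L+\log L\le\sqrt\ell+c$, i.e., $m\gtrsim L\,e^{-\sqrt\ell}$. If
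  $L\ge\sqrt\ell/2$, this is the assertion. Otherwise
  $m\ge e^{-\sqrt\ell/2}\gtrsim\omega$.
\end{proof}

\noindent
Combining these lemmas with the upper bounds of Section
\ref{Section:Regularity}, we obtain the exact order of the singularity.

\begin{theorem}\label{Thm example}
  Let $n=2,3$, let $\Omega$ be a ball with center at the origin, and let
  $T,\varrho>0$ and $u_\pm=\pm1$. Let the target be given by \eqref{target}, with
  a sufficiently small $\varepsilon>0$, and let $t_*$ and $r$ be as in Lemma
  \ref{Lemma geometry}. Then, for small $\tau>0$,
  \begin{eqnarray}
    1-u_\varrho(0,t_*-\tau) & \simeq & \tau\,\omega(\tau), \label{sharp u}\\
    z_\varrho(0,t_*-\tau)-\lim_{t\uparrow t_*}z_\varrho(0,t)
    & \simeq & \omega^*(\tau), \label{sharp z}\\
    r(\tau)^2 & \simeq & \tau\,b(\tau). \label{sharp r}
  \end{eqnarray}
  In particular, both moduli in Theorem \ref{Thm control} are optimal up to
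  constant factors, and $u_\varrho$ is not $C^{1,\alpha}$ near $(0,t_*)$ for any
  $\alpha>0$.
\end{theorem}

\begin{proof}
  Theorem \ref{Thm local} gives $v(0,\tau)\lesssim\tau\,\omega(\tau)$. Together
  with \eqref{v and m} and Lemma \ref{Lemma lower} this proves \eqref{sharp u},
  as well as $m\simeq\omega$.

  It follows that $\vartheta(a)\lesssim\omega=\vartheta(b)$, and so $a\lesssim b$.
  By \eqref{m and S}, the left hand side of \eqref{identity} is then
  $O(\tau\,b(\tau)^{n/2})=o(\tau\,\omega(\tau))$. Hence
  $S(\tau)\gtrsim\tau\,\omega(\tau)$, and \eqref{m and S} gives
  $\vartheta(a)\gtrsim\vartheta(b)$. This is \eqref{sharp r}.

  By Theorem \ref{Thm control}, the left hand side of \eqref{sharp z} equals
  $\Lambda v(0,\tau)-\Lambda v(0,0)+O(\omega(\tau))$. The point $(0,\tau)$ has
  the distance $\tau$ to the contact set. For $\theta\le\tau$, \eqref{interior}
  therefore gives
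  $|\delta_\theta v(0,\tau)|\lesssim\theta\,\omega(\tau)(\theta/\tau)^\alpha$,
  while $\delta_\theta v(0,0)=v(0,\theta)$. For $\theta\ge\tau$ we have
  $|\delta_\theta v(0,\tau)-\delta_\theta v(0,0)|\lesssim\tau\,\omega(\theta)$.
  With \eqref{Lambda} and \eqref{slow} we conclude
  \[
    \Lambda v(0,\tau)-\Lambda v(0,0)
    =\frac1\pi\int_0^\tau\frac{v(0,\theta)}{\theta^2}\,d\theta+O(\omega(\tau)).
  \]
  Now \eqref{sharp z} follows from \eqref{sharp u}, \eqref{integrals}, and
  $\omega=o(\omega^*)$. For the last assertion recall that $u_\varrho(0,t_*)=1$
  and $\partial_tu_\varrho(0,t_*)=0$.
\end{proof}

\begin{remark}
  The same singularity occurs in any domain, for a suitable $C^\infty$ target.
  Take the above solution in a ball $B\subset\Omega$, and $\zeta\in C_0^\infty(B)$
  with $0\le\zeta\le1$ and $\zeta=1$ near the spatial projection of
  $\overline{\mathcal{A}}$. Then $\zeta u_\varrho$ satisfies
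  \eqref{optimality system} in $Q$ for the target
  $\zeta\overline{u}-\varrho\,(2\nabla_x\zeta\cdot\nabla_xu_\varrho
  +u_\varrho\Delta_x\zeta)$. This target is smooth. Indeed, outside of the
  projection the sine coefficients $u_j$, $j\ge1$, of $u_\varrho$ solve
  $-\Delta_xu_j+(\nu_j+\sigma)u_j=0$. So on compact subsets all their derivatives
  decay faster than any power of $j$.
\end{remark}

\noindent
Finally we consider tensor-product finite element spaces as in \cite{LRS}, with
a shape-regular simplicial mesh of size $h_x$ in space, and a uniform mesh of
size $h_t=T/N_t$ in time. By Theorem \ref{Thm control}, the piecewise linear
nodal interpolant of $u_\varrho$ has a maximum norm error of at most
$c\,[h_x^2+h_t\,\omega(h_t)]$ on compact subsets of $\cO$. The second term cannot
be improved by any choice of the method or of the polynomial degree.

\begin{corollary}\label{Cor approximation}
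  Let $u_\varrho$ be as in Theorem \ref{Thm example}, and let $k\in{\mathbb{N}}$.
  There are $c>0$ and infinitely many $N_t$ such that
  \[
    \sup_{0<t<T}|u_\varrho(0,t)-u_h(0,t)|\ge c\,h_t\,\omega(h_t)
  \]
  for all $u_h$ which are piecewise polynomials of degree at most $k$ in time.
\end{corollary}

\begin{proof}
  For infinitely many $N_t$ the fractional part of $N_tt_*/T$ is in $[1/3,2/3]$.
  This follows from periodicity if $t_*/T\in(0,1)$ is rational, and from
  equidistribution otherwise. Then $t_*$ is in the middle third of an element.
  Let $e_h$ be the error. On the last third of this element we have
  $u_\varrho(0,t)=1$, and so $|1-u_h(0,t)|\le e_h$. By the equivalence of norms
  for polynomials, $|1-u_h(0,t)|\le c(k)\,e_h$ on the whole element. Therefore
  $1-u_\varrho(0,t_*-h_t/4)\le(1+c(k))\,e_h$, and we apply \eqref{sharp u}.
\end{proof}

\noindent
On these meshes, a pointwise accuracy of order $h_x^2$ thus requires
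$h_t\le h_x^{2-o(1)}$. In this sense the parabolic scaling, which is used in
\cite{LRS} for targets of limited regularity in time, is needed under state
constraints even for analytic data.

\section{Conclusions}
For constant state bounds and $n=2,3$ we have determined the optimal interior
regularity of the solution of the state-based parabolic control problem. For a
bounded target, and wherever the target is in $W^{2,p}$, $p>n+2$, the state is
continuously differentiable, and the control is locally bounded, and continuous
from both sides of the free boundary. But when the constraint becomes active,
the time derivative of the state and the control may fail to be H\"older
continuous, with the exact moduli given in \eqref{moduli}. Theorems
\ref{Thm local} and \ref{Thm free boundary} hold for the obstacle problem
\eqref{obstacle} itself, independently of its origin in optimal control.

Several questions remain. All our estimates are for fixed $\varrho$, and we
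have not studied the behavior at the lateral boundary and at $t=0$. We have not
classified the free boundary points where the active set has density zero, or
where the jump of the control vanishes. Corollary \ref{Cor approximation} is a
lower bound, and a matching maximum norm estimate for the Galerkin solution is
open. The example also suggests to refine the mesh in time near the moments of
activation, while the fast sine transformation used in \cite{LRS} needs a
uniform mesh.

\end{document}
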